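\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\textbf{Proper solutions of norm-constrained factor analysis for mixed continuous and binary variables based on a determinantal bound on the number of modes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Arai's Gaussian-Grassmann factor analysis, the rows of the dimensionless loading matrix are given a common norm in order to avoid improper solutions.
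We ask how varied the data must be for this prescription to succeed.
Let $q$ be the number of binary variables, and let $r$ be the number of factors minus the number of continuous variables.
Assume that no binary variable is constant in the sample, and that regressing the continuous variables on the binary ones leaves a nonsingular residual covariance.
We prove that a proper maximum likelihood estimate exists if $r \le 0$, or if $r \ge 1$ and the sample contains more than $(1+q/r)^r$ distinct binary patterns.
For $1 \le r<q$, this count is best possible when $r$ divides $q$ or $r \le 2$, and otherwise it is best possible up to a factor $\exp\{r^3/(8q^2)\}$.
For $r=1<q$, the estimate fails to exist exactly when the binary data form a perfect Guttman scale.
The main tool is a determinantal inequality, which we prove using mixed volumes:
an Ising model whose couplings are the inner products of nonzero vectors has at most $\det(I+K)$ local modes, where $K$ is the Gram matrix of the normalized vectors.
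\end{abstract}

\section{Introduction}
Maximum likelihood factor analysis does not always return an estimate.
The likelihood may keep increasing while a unique variance tends to zero or, for binary variables, while a loading tends to infinity.
Such outcomes are called improper solutions or Heywood cases~\cite{Heywood1931}.
In a factor analysis for mixed continuous and binary variables, Arai~\cite{Arai2022, Arai2025} proposed to remove them by requiring all dimensionless loading vectors to have the same length.
The evidence that this removes them is numerical.
The common length is itself estimated and is not bounded in advance, so all the loadings could still diverge together.

Existence of maximum likelihood estimates is well understood in several neighboring models.
Necessary and sufficient conditions are known for the Rasch model~\cite{Fischer1981} and for log-linear models~\cite{Fienberg2012}; see Ref.~\cite{Sablica2026} for a recent treatment of categorical response models.
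The classical conditions rest on concavity of the log-likelihood, which is lost under a rank constraint.
For Gaussian factor analysis, Ref.~\cite{Robertson2007} treats rank-deficient samples, and Ref.~\cite{Sterzinger2025} proves that suitable penalties exclude Heywood cases.
None of these results covers the norm constraint, which involves no penalty and is imposed on a low-rank Ising model as well as on a covariance matrix.

We ask the following question: \emph{how many distinct binary patterns can a sample contain and still defeat the norm constraint?}
Without the constraint, even a sample containing every pattern can be improper.
With it, and under a mild nondegeneracy assumption on the sample, we show that the number is at most $(1+q/r)^r$.
Here $q$ is the number of binary variables, and $r \ge 1$ is the excess of the number of factors over the number of continuous variables.
This value is attained whenever $r<q$ divides $q$.
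The reason for the bound is that, when the loadings diverge, every observed pattern must become a local mode of an Ising model of rank at most $r$.
We therefore need to count such modes.
The usual count, by the regions of a hyperplane arrangement, is asymptotic to $q^r/r!$ for fixed $r$.
We replace it by a determinant, which gives the correct leading term $q^r/r^r$.

Section~\ref{sec:results} recalls the model and states the results on improper solutions, on the number of modes, and on the estimated communality.
Section~\ref{sec:examples} illustrates them with examples, and Sec.~\ref{sec:conclusion} concludes.
The determinantal bound is proved in Appendix~\ref{app:modes}, and the statements about the likelihood are proved in Appendix~\ref{app:mle}.

\section{Factor analysis under the norm constraint} \label{sec:results}
We follow the notation of Ref.~\cite{Arai2025}.
The case without continuous variables is included throughout; terms and conditions involving them are then omitted.

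\subsection{Summary of the model}
Let $\x \in \mathbb{R}^{p_x}$ and $\y \in \{0,1\}^q$ be the observed variables, with $p_x \ge 0$ and $q \ge 1$, and let $p_z \ge 1$ be the number of factors.
We call a value of $\y$ a pattern.
After the factors are integrated out, the model is
\begin{align}
    p(\x,\y) &= p(\y)\, \mathcal{N}(\x \mid \bm{\mu}_x + W G^T \y, \Sigma_x), & \Sigma_x &= \Psi + W W^T, \label{eq:model} \\
    p(\y) &\propto \exp E(\y), & E(\y) &= \vb^T \y + \tfrac{1}{2} \| G^T \y \|^2. \label{eq:ising}
\end{align}
Here $\Psi$ is diagonal and positive definite, $W$ is a $p_x \times p_z$ matrix, and $G=[\g_1,\dots,\g_q]^T$ is a $q \times p_z$ matrix.
Equation~(\ref{eq:ising}) is also known as a log-multiplicative association model~\cite{Anderson2000} or a low-rank Ising model~\cite{Marsman2015}.
The norm constraint is
\begin{align}
    W = c\, \Psi^{1/2} \hat{W}, \qquad G = c\, \hat{G}, \label{eq:constraint}
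\end{align}
where $c \ge 0$ and every row of $\hat{W}$ and $\hat{G}$ is a unit vector.
It implies $\diag(\Sigma_x) = (1+c^2) \Psi$, so that the continuous variables share the communality $c^2/(1+c^2)$.

Let $l(\bm{\theta})$ be the log-likelihood of a sample $(\x_1,\y_1),\dots,(\x_N,\y_N)$, where $\bm{\theta} = (\bm{\mu}_x, \Psi, \vb, c, \hat{W}, \hat{G})$.
We say that the fit is \emph{proper} if every set $\{\bm{\theta} : l(\bm{\theta}) \ge l_0\}$ is compact.
In that case the maximum is attained.
Moreover, no algorithm that increases the likelihood at each step can send a unique variance to zero or a parameter to infinity, whatever its initial value.

Sample averages are written $\langle \cdot \rangle$, with $\bar{\x} = \langle \x \rangle$ and $\bar{\y} = \langle \y \rangle$.
Let $\bar{\x} + B(\y - \bar{\y})$ be a least squares regression of $\x$ on $\y$, and let $S$ be the sample covariance matrix of its residuals, with divisor $N$.
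Our assumption on the sample is the following.
\begin{itemize}
    \item[(A)] Each binary variable takes both of its values in the sample, and $S$ is nonsingular.
\end{itemize}
We do not assume that the data were generated by the model.

\subsection{Improper solutions}
The answer to our question depends on $p_x$ and $p_z$ only through
\begin{align}
    r \equiv p_z - p_x.
\end{align}
For $r \ge 1$, write $q = m_1 + \dots + m_r$ with nonnegative integers that differ by at most one, and define
\begin{align}
    n_+(q,r) \equiv \Bigl( 1 + \frac{q}{r} \Bigr)^r, \qquad
    n_-(q,r) \equiv \prod_{s=1}^r (1+m_s).
\end{align}
We say that the sample is a \emph{Guttman scale}~\cite{Guttman1944} if, after $0$ and $1$ are exchanged in some of the variables, the observed patterns are totally ordered coordinatewise.

\begin{theorem} \label{theorem:proper}
    Consider the model of Eqs.~(\ref{eq:model})--(\ref{eq:constraint}) and samples satisfying (A).
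    Let $n$ denote the number of distinct patterns in the sample.
    \begin{itemize}
        \item[(i)] If $r \le 0$, the fit is proper.
        \item[(ii)] If $r \ge 1$ and $n > n_+(q,r)$, the fit is proper.
        \item[(iii)] If $1 \le r < q$, there is a sample with $n = n_-(q,r)$ for which the likelihood has no maximizer.
        \item[(iv)] If $r = 1 < q$, the fit is proper unless the sample is a Guttman scale, in which case the likelihood has no maximizer.
        \item[(v)] If $r \ge 1$ and some $r+1$ binary variables show all $2^{r+1}$ combinations of values, the fit is proper.
    \end{itemize}
\end{theorem}
The proof is given in Appendix~\ref{app:mle}.

Parts (ii) and (iii) match exactly when $r$ divides $q$ or $r \le 2$, because then $n_- = \lfloor n_+ \rfloor$.
In every case,
\begin{align}
    1 \le \frac{n_+(q,r)}{n_-(q,r)} \le \exp \Bigl( \frac{r^3}{8 q^2} \Bigr). \label{eq:ratio}
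\end{align}
Indeed, put $m = \lfloor q/r \rfloor$.
Then $r^{-1} \log (n_+/n_-)$ is the error at $t=q/r$ of the linear interpolation of $\log(1+t)$ on $[m,m+1]$, and this error lies between $0$ and $1/\{8(1+m)^2\}$.
Part (v) is a more elementary complement to part (ii), useful when $n_+$ exceeds the sample size.

\subsection{Number of modes}
A pattern $\y$ is a \emph{local mode} if $p(\y) \ge p(\y^{(j)})$ for all $j$, where $\y^{(j)}$ is obtained by changing the $j$th entry of $\y$.
Ties are allowed, so every global maximizer is counted.
The following theorem does not need the norm constraint.

\begin{theorem} \label{theorem:modes}
    Let $\g_1,\dots,\g_q \in \mathbb{R}^{p_z}$ be nonzero, and let $\hat{G}$ have rows $\g_j^T/\|\g_j\|$.
    For every $\vb$, the number of local modes of Eq.~(\ref{eq:ising}) is at most
    \begin{align}
        \det \bigl( I + \hat{G} \hat{G}^T \bigr) \le \Bigl( 1 + \frac{q}{p_z} \Bigr)^{p_z}. \label{eq:modes}
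    \end{align}
    For $p_z \le q$, there is a model with unit loading vectors that has $n_-(q,p_z)$ global maximizers.
\end{theorem}
The proof is given in Appendix~\ref{app:modes}, where the bound is obtained for threshold networks with arbitrary, possibly nonsymmetric, weights.

The determinant can be read off from the output of the factor analysis.
For binary data under the norm constraint with $c>0$, the eigenvalues of $\hat{G}^T \hat{G}$ are $q P_s$, where $P_s$ are the contribution ratios of Ref.~\cite{Arai2025}.
The fitted distribution thus has at most $\prod_s (1 + q P_s)$ local modes.
The determinant is also the normalizing constant of the Grassmann distribution~\cite{Arai2021} with parameter $\Lambda = I + \hat{G} \hat{G}^T$.
Furthermore, a nonzero symmetric coupling matrix $J$ with zero diagonal and smallest eigenvalue $-c^2$ can be written as $G G^T - c^2 I$.
Hence an Ising model with couplings $J$ has at most $\det(2I + J/c^2)$ local modes, whatever its bias term.

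The closest earlier bound known to us comes from hyperplane arrangements.
At a local mode, the point $G^T \y$ lies on a prescribed side of each of $q$ hyperplanes in $\mathbb{R}^{p_z}$, and it does so with a margin.
This observation goes back to Bang's solution of the plank problem~\cite{Bang1951}.
Counting regions~\cite{Buck1943} gives at most $\sum_{k \le p_z} \binom{q}{k}$ modes.
Arguments of this type underlie algorithms for low-rank quadratic optimization~\cite{Allemand2001, Ferrez2005, Hladik2019} and for finding the fixed points of low-rank neural networks~\cite{Pals2024}.
The region count gives weight one to every set of at most $p_z$ variables.
Equation~(\ref{eq:modes}) gives each such set the squared volume spanned by its normalized loading vectors, which is at most one.
For fixed $p_z$ and large $q$, the worst-case bound improves by the factor $p_z^{p_z}/p_z!$, and the resulting leading constant is optimal.

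Our proof uses the mixed subdivisions that underlie Bernstein's bound on the number of roots of a polynomial system~\cite{Bernstein1975, Betke1992, Huber1995}.
Mixed volumes have been used before to count totally mixed Nash equilibria~\cite{McKelvey1997} and solutions of tropical systems with real exponents~\cite{Bihan2016}.
The step that appears to be new is to encode both the requirement $y_j \in \{0,1\}$ and the $j$th margin inequality by a single parallelogram.

\subsection{Communality}
A proper solution could still lie very close to a Heywood case.
The next theorem bounds the common norm, and hence keeps the communality $c^2/(1+c^2)$ away from one.
For $r \ge 1$ and $0<\delta<1/2$, put
\begin{align}
    n_\delta \equiv \Bigl( 1 + \frac{q}{r(1-2\delta)} \Bigr)^r,
\end{align}
and let $\varepsilon_\delta$ be the fraction of the sample that lies outside its $\lfloor n_\delta \rfloor$ most frequent patterns.

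\begin{theorem} \label{theorem:communality}
    Consider the model of Eqs.~(\ref{eq:model})--(\ref{eq:constraint}) with $r \ge 1$.
    \begin{itemize}
        \item[(i)] Let the observations be independent draws from a fixed distribution with a finite, nonsingular covariance matrix of $(\x,\y)$, under which more than $n_+(q,r)$ patterns have positive probability.
        There is a nonrandom constant $c_*$ such that, almost surely for all large $N$, the fit is proper and every maximum likelihood estimate satisfies $c \le c_*$.
        \item[(ii)] If $p_x=0$, then for every sample and every $\delta \in (0,1/2)$, every maximum likelihood estimate satisfies
        $\delta\, \varepsilon_\delta\, c^2 \le q \log 2$.
    \end{itemize}
\end{theorem}
The proof is given in Appendix~\ref{app:communality}.

\section{Validation with examples} \label{sec:examples}
The examples in this section require no numerical optimization.

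\subsection{Application to the HIV analysis}
The analysis of HIV drug resistance in Ref.~\cite{Arai2025} uses three continuous variables, eight binary variables and four factors, so that $r=1$.
By Theorem~\ref{theorem:proper}(iv), a sample of this shape that satisfies (A) is improper only if its eight mutations form a perfect Guttman scale.
Ten distinct mutation patterns among the $1906$ isolates are enough to exclude this, and so is one pair of mutations that occurs in all four combinations.
We have not reanalyzed the data; the point is that these conditions can be checked before any model is fitted.
Table~\ref{table:counts} gives the corresponding counts for other dimensions.

\begin{table}[htbp]
    \centering
    \begin{tabular}{rr|rrrr}
        \hline
        $q$ & $r$ & $2^q$ & $\sum_{k \le r} \binom{q}{k}$ & $\lfloor n_+ \rfloor$ & $n_-$ \\
        \hline
        8 & 1 & 256 & 9 & 9 & 9 \\
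        8 & 2 & 256 & 37 & 25 & 25 \\
        8 & 3 & 256 & 93 & 49 & 48 \\
        8 & 4 & 256 & 163 & 81 & 81 \\
        12 & 4 & 4096 & 794 & 256 & 256 \\
        20 & 5 & 1048576 & 21700 & 3125 & 3125 \\
        \hline
    \end{tabular}
    \caption{The number of possible patterns, the region count, and the counts in Theorem~\ref{theorem:proper}.
    Under (A), more than $\lfloor n_+ \rfloor$ patterns guarantee a proper fit, whereas $n_-$ patterns do not.}
    \label{table:counts}
\end{table}

\subsection{Artificial datasets}
We first show that the guarantee is due to the norm constraint.
Let $p_x=0$ and $p_z \le q-2$, and let each pattern occur $2^{y_1(y_2+\dots+y_q)}$ times.
Drop the constraint, let $\e_1$ be the first coordinate vector, and take
\begin{align}
    \g_1 = t\, \e_1, \qquad \g_j = \frac{\log 2}{t}\, \e_1 \;\; (j \ge 2), \qquad b_j = -\tfrac{1}{2} \|\g_j\|^2 \;\; (j \ge 1).
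\end{align}
As $t \to \infty$, the model converges to the empirical distribution.
A maximizer would therefore have to reproduce this distribution exactly.
That requires $\g_1^T \g_j = \log 2$ for $j \ge 2$, and $\g_i^T \g_j = 0$ for $2 \le i < j$.
But $\mathbb{R}^{p_z}$ does not contain $q-1$ nonzero orthogonal vectors, so there is no maximizer, although all $2^q$ patterns are observed.
With the constraint, the same sample has a proper fit, because $2^q > n_+(q,p_z)$.

The samples constructed for Theorem~\ref{theorem:proper}(iii) are products of $r$ Guttman scales, but these are not the only extremal samples.
Let $p_x=0$, $q=3$ and $\vb=\bm{0}$, and take three loading vectors of length $c$ in the plane, at angles of $120^\circ$.
Then $E(\y) = c^2/2$ on the six nonconstant patterns, and $E(\y)=0$ on the other two.
There are six modes, and the determinant in Eq.~(\ref{eq:modes}) is $25/4$.
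The uniform distribution on these six patterns is approached as $c \to \infty$ and is never attained, so the corresponding sample has no maximum likelihood estimate.

\section{Conclusions} \label{sec:conclusion}
For samples satisfying (A), the norm constraint excludes improper solutions when the factors do not outnumber the continuous variables.
With $r$ additional factors, it excludes them once more than $(1+q/r)^r$ binary patterns have been observed, whatever their frequencies.
With one additional factor and at least two binary variables, perfect Guttman scales are the only exception.
The pattern count comes from a determinantal bound on the number of local modes of an Ising model.

One case is not settled exactly.
When $3 \le r<q$ and $r$ does not divide $q$, we have only placed the largest number of patterns in an improper sample between $n_-$ and $\lfloor n_+ \rfloor$, with the ratio controlled by Eq.~(\ref{eq:ratio}).
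We conjecture that $n_-$ is the true value.
Our results also concern existence and boundedness only, and a proper likelihood may still have several local maxima.

\appendix

\section{Proof of the bound on the number of modes} \label{app:modes}

\subsection{Stable patterns of a threshold network}
Let $L$ be a real $q \times q$ matrix and let $\h \in \mathbb{R}^q$.
We call a pattern $\y$ \emph{stable} for $(L,\h)$ if, for every $j$,
\begin{align}
    [L\y + \h]_j \le 0 \;\; \text{when } y_j = 0, \qquad
    [L\y + \h]_j \ge 1 \;\; \text{when } y_j = 1. \label{eq:stable}
\end{align}

\begin{proposition} \label{prop:stable}
    For every $L$ and $\h$, the number of stable patterns is at most
    \begin{align}
        \sum_{T \subseteq \{1,\dots,q\}} \bigl| \det L_{TT} \bigr|, \label{eq:minors}
    \end{align}
    where the empty minor is one.
    If all principal minors of $L$ are nonnegative, this sum is $\det(I+L)$.
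    If $L$ is symmetric positive semidefinite, with rank at most $k$ $(k \ge 1)$ and trace at most $\tau$, the sum is at most $(1+\tau/k)^k$.
\end{proposition}

The second assertion is the expansion of $\det(I+L)$ in principal minors.
The third follows by applying the inequality of arithmetic and geometric means to the $k$ largest eigenvalues of $I+L$.

For the first assertion we use the following classical facts~\cite[Sec.~5.1]{Schneider2014}.
For nonempty convex polytopes $Q_1,\dots,Q_q \subset \mathbb{R}^q$, the volume of $t_1 Q_1 + \dots + t_q Q_q$ is a homogeneous polynomial of degree $q$ in $t_1,\dots,t_q \ge 0$.
Let $\MV(Q_1,\dots,Q_q)$ be the coefficient of $t_1 \cdots t_q$.
This mixed volume is nonnegative.
In each argument, it is invariant under translation, monotone under inclusion, and additive under Minkowski sums.
For segments, $\MV([\bm{0},\va_1],\dots,[\bm{0},\va_q]) = |\det [\va_1,\dots,\va_q]|$.

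The next lemma is the standard mixed subdivision argument~\cite{Betke1992, Huber1995}.
We include the proof because we need it without any integrality or genericity assumption.

\begin{lemma} \label{lemma:subdivision}
    For $j=1,\dots,q$, let $f_j$ be the maximum of finitely many affine functions on $\mathbb{R}^q$, and let $Q_j$ be the convex hull of their gradients.
    Let $F_j(\vv)$ be the convex hull of the gradients of those functions that attain the maximum at $\vv$.
    Then, for every finite set $\mathcal{Y} \subset \mathbb{R}^q$,
    \begin{align}
        \sum_{\vv \in \mathcal{Y}} \MV \bigl( F_1(\vv),\dots,F_q(\vv) \bigr) \le \MV(Q_1,\dots,Q_q).
    \end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
    Fix $t_1,\dots,t_q>0$, and put $f = \sum_j t_j f_j$, $Q = \sum_j t_j Q_j$ and $F(\vv) = \sum_j t_j F_j(\vv) \subseteq Q$.
    The function $f$ is a maximum of finitely many affine functions whose gradients have convex hull $Q$, and $F(\vv)$ is its subdifferential at $\vv$.
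    Thus $\vw \in F(\vv)$ if and only if $\vv$ minimizes the function $f_{\vw}(\vv') \equiv f(\vv') - \vw^T \vv'$.

    If $\vw \in Q$, some convex combination of the affine pieces of $f_{\vw}$ is constant, so $f_{\vw}$ is bounded below.
    Minimizing it is a linear program, and hence the minimum is attained.
    The sets $F(\vv)$ therefore cover $Q$.
    If $\vw$ is an interior point of $F(\vv)$, then $f_{\vw}(\vv') \ge f_{\vw}(\vv) + \epsilon \|\vv' - \vv\|$ for some $\epsilon>0$ and all $\vv'$.
    Such a point $\vw$ belongs to no $F(\vv')$ with $\vv' \ne \vv$.

    Let $\mathcal{V}$ be the set of points $\vv$ for which $F(\vv)$ has dimension $q$.
    This set does not depend on the positive numbers $t_j$.
    The tuple $(F_1(\vv),\dots,F_q(\vv))$ takes only finitely many values, and distinct points of $\mathcal{V}$ give distinct tuples.
    Hence $\mathcal{V}$ is finite, and the union of the remaining sets $F(\vv)$ has volume zero.
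    It follows that
    \begin{align}
        \mathrm{vol} \Bigl( \sum_j t_j Q_j \Bigr) = \sum_{\vv \in \mathcal{V}} \mathrm{vol} \Bigl( \sum_j t_j F_j(\vv) \Bigr)
    \end{align}
    for all positive $t_j$.
    Comparing the coefficients of $t_1 \cdots t_q$ gives the assertion, with equality, for $\mathcal{Y} = \mathcal{V}$.
    The general case follows, since the summands are nonnegative and vanish outside $\mathcal{V}$.
\end{proof}

We now choose the functions $f_j$.
Let $\bm{\ell}_j^T$ be the $j$th row of $L$, put $u_j(\vv) = \bm{\ell}_j^T \vv + h_j$, and define
\begin{align}
    f_j(\vv) \equiv \max \bigl\{ 0, \;\; v_j, \;\; u_j(\vv), \;\; v_j + u_j(\vv) - 1 \bigr\}.
\end{align}
The four gradients are $\bm{0}$, $\e_j$, $\bm{\ell}_j$ and $\e_j + \bm{\ell}_j$, where $\e_j$ is the $j$th coordinate vector.
Thus $Q_j$ is the possibly degenerate parallelogram $[\bm{0},\e_j] + [\bm{0},\bm{\ell}_j]$.
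By additivity, $\MV(Q_1,\dots,Q_q)$ is a sum over the ways of choosing one of the two segments for each $j$.
Choosing $\bm{\ell}_j$ for $j \in T$ and $\e_j$ for $j \notin T$ contributes $|\det L_{TT}|$.
Therefore $\MV(Q_1,\dots,Q_q)$ equals the sum in Eq.~(\ref{eq:minors}).

\begin{lemma} \label{lemma:cube}
    If $\y$ is stable, then $\MV(F_1(\y),\dots,F_q(\y)) \ge 1$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
    If $y_j=0$, the four affine functions take the values $0,0,u_j,u_j$ at $\y$, with $u_j \le 0$.
    The first two attain the maximum, so $F_j(\y) \supseteq [\bm{0},\e_j]$.
    If $y_j=1$, the values are $0,1,u_j,u_j$, with $u_j \ge 1$.
    The last two attain the maximum, so $F_j(\y) \supseteq \bm{\ell}_j + [\bm{0},\e_j]$.
    By monotonicity and translation invariance, the mixed volume is at least $|\det[\e_1,\dots,\e_q]| = 1$.
\end{proof}

Applying Lemma~\ref{lemma:subdivision} to the set of stable patterns, and then Lemma~\ref{lemma:cube}, proves Proposition~\ref{prop:stable}.

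\subsection{Local modes of the Ising model}
Equation~(\ref{eq:ising}) gives
\begin{align}
    \log \frac{p(\y^{(j)})}{p(\y)} = (1-2y_j) \bigl( b_j + \g_j^T G^T \y \bigr) + \tfrac{1}{2} \|\g_j\|^2. \label{eq:flip}
\end{align}
Put $D = \diag(G G^T)$, $L = D^{-1} G G^T$ and $\h = D^{-1} \vb + \frac{1}{2} \bm{1}$.
The right-hand side of Eq.~(\ref{eq:flip}) equals $\|\g_j\|^2 [L\y+\h]_j$ when $y_j=0$, and $\|\g_j\|^2 (1 - [L\y+\h]_j)$ when $y_j=1$.
Hence the local modes are exactly the stable patterns of $(L,\h)$.
Since $L = D^{-1/2} \hat{G} \hat{G}^T D^{1/2}$, it has the same principal minors as $\hat{G} \hat{G}^T$.
The latter matrix is positive semidefinite, with rank at most $p_z$ and trace $q$.
Equation~(\ref{eq:modes}) now follows from Proposition~\ref{prop:stable}.

For the construction, divide the indices $1,\dots,q$ into $k$ nonempty groups.
Let $s(j)$ be the group of $j$, and write $i \prec j$ if $s(i)=s(j)$ and $i<j$.
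For positive numbers $\gamma_j$, put $\kappa_j = \gamma_j^2/2 + \gamma_j \sum_{i \prec j} \gamma_i$.
Since $y_j^2=y_j$,
\begin{align}
    \frac{1}{2} \Bigl\| \sum_j \gamma_j y_j \e_{s(j)} \Bigr\|^2 - \sum_j \kappa_j y_j
    = - \sum_{i \prec j} \gamma_i \gamma_j (1-y_i) y_j. \label{eq:guttman}
\end{align}
The right-hand side is nonpositive.
It vanishes exactly on the set $\mathcal{C}$ of patterns that have the form $(1,\dots,1,0,\dots,0)$ within each group, where either block may be empty.
If the group sizes differ by at most one, $\mathcal{C}$ has $n_-(q,k)$ elements.
Taking $k=p_z$, $\gamma_j=1$, $\g_j = \e_{s(j)}$ and $b_j = -\kappa_j$ finishes the proof of Theorem~\ref{theorem:modes}.

\section{Proofs of the results on the likelihood} \label{app:mle}

\subsection{Sufficient conditions for a proper fit}
The link between improper solutions and stable patterns is the following.

\begin{proposition} \label{prop:improper}
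    Suppose that (A) holds and that the fit is not proper.
    Then $r \ge 0$.
    Moreover, for every $\tau>q$, there are a vector $\h$ and a symmetric positive semidefinite matrix $L$, with rank at most $r$ and trace at most $\tau$, for which every observed pattern is stable.
\end{proposition}

The regression residuals have mean zero and are uncorrelated with $\y$ in the sample.
The log-likelihood therefore splits into four terms:
\begin{align}
    -\frac{l(\bm{\theta})}{N}
    ={}& \bigl\langle -\log p(\y) \bigr\rangle
    + \frac{1}{2} \Bigl\{ \log \det (2\pi \Sigma_x) + \Tr \bigl[ \Sigma_x^{-1} S \bigr] \Bigr\} \notag \\
    &+ \frac{1}{2} \Bigl\langle \bigl\| \Sigma_x^{-1/2} (B - W G^T)(\y - \bar{\y}) \bigr\|^2 \Bigr\rangle
    + \frac{1}{2} \bigl\| \Sigma_x^{-1/2} (\bar{\x} - \bm{\mu}_x - W G^T \bar{\y}) \bigr\|^2. \label{eq:split}
\end{align}
Let $V$ be the sample covariance matrix of $\x$.
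Take $\Gamma \ge 1$ such that $S \succeq \Gamma^{-1} I$ and $V \preceq \Gamma I$, and define
\begin{align}
    \Theta_\Gamma \equiv \{ \bm{\theta} : -l(\bm{\theta})/N \le \Gamma \}.
\end{align}
If $\sigma_i$ are the eigenvalues of $\Sigma_x$, the second term of Eq.~(\ref{eq:split}) is at least $\frac{1}{2} \sum_i \{ \log (2\pi\sigma_i) + (\Gamma \sigma_i)^{-1} \}$.
Each summand is bounded below, and tends to infinity as $\sigma_i \to 0$ or $\sigma_i \to \infty$.
The other three terms are nonnegative, so all four terms are bounded above on $\Theta_\Gamma$.
We also have $\langle \| B(\y-\bar{\y}) \|^2 \rangle = \Tr[V-S] \le p_x \Gamma$.
Consequently there is a constant $C \ge 1$, depending only on $\Gamma$ and $p_x$, such that on $\Theta_\Gamma$
\begin{equation}
\begin{gathered}
    C^{-1} I \preceq \Sigma_x \preceq C I, \qquad \bigl\langle -\log p(\y) \bigr\rangle \le C, \\
    \bigl\langle \| W G^T (\y-\bar{\y}) \| \bigr\rangle \le C, \qquad \| \bar{\x} - \bm{\mu}_x - W G^T \bar{\y} \| \le C.
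\end{gathered} \label{eq:apriori}
\end{equation}

\begin{lemma} \label{lemma:compact}
    Under (A), if $c$ is bounded on $\Theta_\Gamma$, then $\Theta_\Gamma$ is compact.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
    By Eq.~(\ref{eq:apriori}), the diagonal entries of $\Psi = \diag(\Sigma_x)/(1+c^2)$ stay in a compact subset of $(0,\infty)$.
    Hence $W$ and $G$ are bounded, and so is $\bm{\mu}_x$.
    For an observed pattern, the left-hand side of Eq.~(\ref{eq:flip}) is at most $-\log p(\y) \le NC$.
    This gives $(1-2y_j) b_j \le NC + q c^2$.
    Both values of $y_j$ are observed, so $b_j$ is bounded.
    Finally, $\hat{W}$ and $\hat{G}$ range over products of spheres, and $l$ is continuous.
\end{proof}

It remains to study large $c$.
Given $(L,\h)$, define the \emph{defect} $d(\y)$ as the smallest $\delta \ge 0$ such that, for every $j$,
\begin{align}
    [L\y+\h]_j \le \delta \;\; \text{when } y_j=0, \qquad [L\y+\h]_j \ge 1-\delta \;\; \text{when } y_j=1.
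\end{align}
For $\delta<1/2$, every pattern with $d(\y) \le \delta$ is stable for the pair
\begin{align}
    \Bigl( \frac{L}{1-2\delta}, \; \frac{\h - \delta \bm{1}}{1-2\delta} \Bigr). \label{eq:rescale}
\end{align}

\begin{lemma} \label{lemma:defect}
    Let $\bm{\theta} \in \Theta_\Gamma$ have $c \ge 2C$.
    Then $r \ge 0$, and there are a vector $\h$ and a symmetric positive semidefinite matrix $L$, with rank at most $r$ and trace at most $q$, such that $\langle d(\y) \rangle \le 2 C^2/c$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
    We have $\Psi \preceq C (1+c^2)^{-1} I \preceq (2C)^{-1} I$, and so $W W^T = \Sigma_x - \Psi \succeq (2C)^{-1} I$.
    Thus $W$ has rank $p_x$, which forces $r \ge 0$.
    Let $\Pi$ be the orthogonal projection onto the kernel of $W$, with $\Pi=I$ if $p_x=0$.
    It has rank $r$, and
    \begin{align}
        \| (I-\Pi) \va \|^2 = \va^T W^T (W W^T)^{-1} W \va \le 2C \| W \va \|^2 \qquad (\va \in \mathbb{R}^{p_z}). \label{eq:projection}
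    \end{align}
    Define
    \begin{align}
        L = \hat{G} \Pi \hat{G}^T, \qquad
        \h = c^{-2} \vb + \tfrac{1}{2} \bm{1} + \hat{G} (I-\Pi) \hat{G}^T \bar{\y}.
    \end{align}
    The rows of $\hat{G}$ are unit vectors, so $L$ has the required rank and trace.

    Put $\mathbf{u} = \hat{G} \hat{G}^T \y + c^{-2} \vb + \frac{1}{2} \bm{1}$.
    The quantity in Eq.~(\ref{eq:flip}) equals $c^2 u_j$ when $y_j=0$ and $c^2(1-u_j)$ when $y_j=1$, and it is at most $-\log p(\y)$.
    On the other hand, $\mathbf{u} - (L\y+\h) = \hat{G} (I-\Pi) \hat{G}^T (\y-\bar{\y})$.
    Using once more that the rows of $\hat{G}$ are unit vectors, we obtain
    \begin{align}
        d(\y) \le \frac{-\log p(\y)}{c^2} + \bigl\| (I-\Pi) \hat{G}^T (\y-\bar{\y}) \bigr\|. \label{eq:defect}
    \end{align}
    Since $\hat{G} = G/c$, Eqs.~(\ref{eq:apriori}) and~(\ref{eq:projection}) give $\langle d(\y) \rangle \le C/c^2 + \sqrt{2C}\, C/c \le 2C^2/c$.
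\end{proof}

If the fit is not proper, then $\Theta_\Gamma$ is not compact for some sufficiently large $\Gamma$.
By Lemma~\ref{lemma:compact}, $c$ is unbounded on this set.
Given $\tau>q$, define $\delta \in (0,1/2)$ by $q/(1-2\delta) = \tau$, and choose $\bm{\theta} \in \Theta_\Gamma$ with $c \ge 2NC^2/\delta$.
By Lemma~\ref{lemma:defect}, every observed pattern has defect at most $N \langle d(\y) \rangle \le \delta$.
The pair in Eq.~(\ref{eq:rescale}) then has all the properties claimed in Proposition~\ref{prop:improper}.

We can now prove the sufficient conditions in Theorem~\ref{theorem:proper}.
Suppose that the fit is not proper, so that $r \ge 0$, and take $(L,\h)$ from Proposition~\ref{prop:improper}.

If $r=0$, then $L=O$, and Proposition~\ref{prop:stable} gives $n \le 1$.
This contradicts (A) and proves (i).
If $r \ge 1$, Proposition~\ref{prop:stable} gives $n \le (1+\tau/r)^r$ for every $\tau>q$.
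Hence $n \le n_+(q,r)$, which proves (ii).

If $r=1$, write $L = \va \va^T$.
For an observed pattern, $y_j=1$ holds if and only if $a_j (\va^T \y) + h_j \ge 1$.
Thus $y_j$ is a nondecreasing function of the score $\va^T \y$ when $a_j \ge 0$, and $1-y_j$ is such a function when $a_j<0$.
The sample is therefore a Guttman scale, which proves the first half of (iv).

Part (v) follows from the classical dimension argument for linear threshold functions~\cite{Cover1965}.
Let $T$ be a set of $r+1$ variables that show all combinations of values.
The corresponding rows of $L$ are linearly dependent, so $\sum_{j \in T} \lambda_j [L\y+\h]_j$ is independent of $\y$ for some nonzero $\bm{\lambda}$.
Choose an observed pattern that equals one on $T$ exactly where $\lambda_j>0$, and another that takes the opposite values on $T$.
By Eq.~(\ref{eq:stable}), the sum differs between them by at least $\sum_j |\lambda_j|>0$, a contradiction.

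\subsection{Samples without a maximum likelihood estimate}
Let $1 \le r<q$.
Divide the binary variables into $r$ groups of sizes $m_1,\dots,m_r$, and let $\mathcal{C}$ be the set of patterns defined after Eq.~(\ref{eq:guttman}).
Some group has at least two members, so $\mathcal{C} \ne \{0,1\}^q$.
Consider a sample that satisfies (A) and whose patterns lie in $\mathcal{C}$, and let $H$ be the entropy of their empirical distribution.
The model gives positive probability to every pattern, and hence $\langle -\log p(\y) \rangle > H$.
The second term of Eq.~(\ref{eq:split}) is smallest at $\Sigma_x = S$.
Therefore, for every $\bm{\theta}$,
\begin{align}
    -\frac{l(\bm{\theta})}{N} > H + \frac{1}{2} \bigl\{ \log \det (2\pi S) + p_x \bigr\}. \label{eq:infimum}
\end{align}
To show that there is no maximizer, it is enough to approach the right-hand side.

For large $c$, set
\begin{align}
    \Psi = \frac{\diag(S)}{1+c^2}, \qquad W_0 = (S-\Psi)^{1/2}, \qquad W = [\, W_0, \; O \,], \qquad \bm{\mu}_x = \bar{\x} - B \bar{\y},
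\end{align}
where the zero block has $r$ columns.
Let $\va_j$ be the $j$th column of $A \equiv W_0^{-1} B$, and set
\begin{align}
    \g_j = \begin{bmatrix} \va_j \\ \gamma_j \e_{s(j)} \end{bmatrix}, \qquad
    \gamma_j = \sqrt{c^2 - \|\va_j\|^2}, \qquad
    b_j = \beta_j - \kappa_j.
\end{align}
Here $\bm{\beta} \in \mathbb{R}^q$ is fixed, and $\kappa_j$ is as in Eq.~(\ref{eq:guttman}).
As $c \to \infty$, $A$ converges to $A_\infty = S^{-1/2} B$, so the numbers $\gamma_j$ are well defined and tend to infinity.
These parameters satisfy the norm constraint, and they give $\Sigma_x = S$ and $W G^T = B$.
The last three terms of Eq.~(\ref{eq:split}) thus take their minimum values.
By Eq.~(\ref{eq:guttman}),
\begin{align}
    E(\y) = \bm{\beta}^T \y + \tfrac{1}{2} \| A \y \|^2 - \sum_{i \prec j} \gamma_i \gamma_j (1-y_i) y_j.
\end{align}
Hence $p(\y)$ converges to the distribution supported on $\mathcal{C}$ with
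\begin{align}
    p_\infty(\y) \propto \exp \bigl\{ \bm{\beta}^T \y + \tfrac{1}{2} \| A_\infty \y \|^2 \bigr\}. \label{eq:limit}
\end{align}

For (iii), let the sample consist of all pairs $(\x,\y)$ with $\x \in \{\pm\e_1,\dots,\pm\e_{p_x}\}$ and $\y \in \mathcal{C}$, or of $\mathcal{C}$ alone if $p_x=0$.
It satisfies (A), it has $n_-(q,r)$ patterns, and we may take $B=O$.
With $\bm{\beta}=\bm{0}$, Eq.~(\ref{eq:limit}) is the empirical distribution of the patterns, so the bound in Eq.~(\ref{eq:infimum}) is approached.

For the second half of (iv), note that the model is invariant under permutations of the binary variables.
It is also invariant under $y_j \mapsto 1-y_j$, which reverses the sign of $\g_j$ and changes $\vb$ and $\bm{\mu}_x$.
We may therefore assume that the patterns of the Guttman scale lie in $\mathcal{C}$, now formed with a single group.
The $q+1$ elements of $\mathcal{C}$ are affinely independent, so Eq.~(\ref{eq:limit}) yields every strictly positive distribution on $\mathcal{C}$ as $\bm{\beta}$ varies.
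The empirical distribution is a limit of these, and the bound in Eq.~(\ref{eq:infimum}) is again approached.
All parts of Theorem~\ref{theorem:proper} are now proved.

\subsection{Bound on the common norm} \label{app:communality}
Let $L$ be symmetric positive semidefinite, with rank at most $r$ and trace at most $q$, and let $\h$ be arbitrary.
By Eq.~(\ref{eq:rescale}) and Proposition~\ref{prop:stable}, at most $\lfloor n_\delta \rfloor$ patterns have defect at most $\delta$.
A fraction of at least $\varepsilon_\delta$ of the sample therefore has a larger defect, and
\begin{align}
    \delta\, \varepsilon_\delta \le \langle d(\y) \rangle. \label{eq:markov}
\end{align}

For part (i) of Theorem~\ref{theorem:communality}, choose $\delta$ so small that more than $n_\delta$ patterns have positive probability.
By the strong law of large numbers, almost surely $\varepsilon_\delta$ converges to a constant $\varepsilon>0$, and $S$ and $V$ converge to fixed positive definite matrices.
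For all large $N$, assumption (A) holds and $n>n_+(q,r)$, so the fit is proper.
At the parameter $\bm{\mu}_x = \bar{\x}$, $\Psi=I$, $\vb=\bm{0}$, $c=0$, we have
\begin{align}
    -l/N = q \log 2 + \tfrac{1}{2} \bigl\{ p_x \log (2\pi) + \Tr\, V \bigr\}.
\end{align}
Hence there is a nonrandom $\Gamma$ such that, almost surely for all large $N$, $S \succeq \Gamma^{-1} I$, $V \preceq \Gamma I$, and every maximizer lies in $\Theta_\Gamma$.
By Lemma~\ref{lemma:defect} and Eq.~(\ref{eq:markov}), a maximizer has either $c<2C$ or $c \le 2C^2/(\delta \varepsilon_\delta)$.
We may thus take $c_* = 4C^2/(\delta \varepsilon)$.

For part (ii), let $p_x=0$ and $c>0$.
With $\Pi=I$, the derivation of Eq.~(\ref{eq:defect}) needs neither (A) nor a lower bound on $c$, and it gives $d(\y) \le -c^{-2} \log p(\y)$.
A maximizer fits at least as well as the uniform distribution, so $\langle -\log p(\y) \rangle \le q \log 2$.
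Equation~(\ref{eq:markov}) now gives $\delta\, \varepsilon_\delta\, c^2 \le q \log 2$, which also holds when $c=0$.
This proves Theorem~\ref{theorem:communality}.

\begin{thebibliography}{99}

\bibitem{Heywood1931}
H.~B. Heywood.
On finite sequences of real numbers.
\emph{Proc. R. Soc. Lond. A}, 134:486--501, 1931.

\bibitem{Arai2022}
T.~Arai.
Factor analysis for a mixture of continuous and binary random variables.
arXiv:2209.12147, 2022.

\bibitem{Arai2025}
T.~Arai.
Identifiable factor analysis for mixed continuous and binary variables based on the Gaussian-Grassmann distribution.
arXiv:2512.10804, 2025.

\bibitem{Fischer1981}
G.~H. Fischer.
On the existence and uniqueness of maximum-likelihood estimates in the Rasch model.
\emph{Psychometrika}, 46:59--77, 1981.

\bibitem{Fienberg2012}
S.~E. Fienberg and A.~Rinaldo.
Maximum likelihood estimation in log-linear models.
\emph{Ann. Statist.}, 40:996--1023, 2012.

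\bibitem{Sablica2026}
L.~Sablica, K.~Hornik, and T.~Rusch.
The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models.
arXiv:2610.08100, 2026.

\bibitem{Robertson2007}
D.~Robertson and J.~Symons.
Maximum likelihood factor analysis with rank-deficient sample covariance matrices.
\emph{J. Multivariate Anal.}, 98:813--828, 2007.

\bibitem{Sterzinger2025}
P.~Sterzinger, I.~Kosmidis, and I.~Moustaki.
Maximum softly penalised likelihood in factor analysis.
arXiv:2510.06465, 2025.

\bibitem{Anderson2000}
C.~J. Anderson and J.~K. Vermunt.
Log-multiplicative association models as latent variable models for nominal and/or ordinal data.
\emph{Sociol. Methodol.}, 30:81--121, 2000.

\bibitem{Marsman2015}
M.~Marsman, G.~Maris, T.~Bechger, and C.~Glas.
Bayesian inference for low-rank Ising networks.
\emph{Sci. Rep.}, 5:9050, 2015.

\bibitem{Guttman1944}
L.~Guttman.
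A basis for scaling qualitative data.
\emph{Am. Sociol. Rev.}, 9:139--150, 1944.

\bibitem{Arai2021}
T.~Arai.
Multivariate binary probability distribution in the Grassmann formalism.
\emph{Phys. Rev. E}, 103:062104, 2021.

\bibitem{Bang1951}
T.~Bang.
A solution of the ``plank problem''.
\emph{Proc. Amer. Math. Soc.}, 2:990--993, 1951.

\bibitem{Buck1943}
R.~C. Buck.
Partition of space.
\emph{Amer. Math. Monthly}, 50:541--544, 1943.

\bibitem{Allemand2001}
K.~Allemand, K.~Fukuda, T.~M. Liebling, and E.~Steiner.
A polynomial case of unconstrained zero-one quadratic optimization.
\emph{Math. Program.}, 91:49--52, 2001.

\bibitem{Ferrez2005}
J.-A. Ferrez, K.~Fukuda, and T.~M. Liebling.
Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm.
\emph{European J. Oper. Res.}, 166:35--50, 2005.

\bibitem{Hladik2019}
M.~Hlad\'{\i}k, M.~\v{C}ern\'{y}, and M.~Rada.
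A new polynomially solvable class of quadratic optimization problems with box constraints.
arXiv:1911.10877, 2019.

\bibitem{Pals2024}
M.~Pals, A.~E. Sa\u{g}tekin, F.~Pei, M.~Gloeckler, and J.~H. Macke.
Inferring stochastic low-rank recurrent neural networks from neural data.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2406.16749.

\bibitem{Bernstein1975}
D.~N. Bernstein.
The number of roots of a system of equations.
\emph{Funct. Anal. Appl.}, 9:183--185, 1975.

\bibitem{Betke1992}
U.~Betke.
Mixed volumes of polytopes.
\emph{Arch. Math.}, 58:388--391, 1992.

\bibitem{Huber1995}
B.~Huber and B.~Sturmfels.
A polyhedral method for solving sparse polynomial systems.
\emph{Math. Comp.}, 64:1541--1555, 1995.

\bibitem{McKelvey1997}
R.~D. McKelvey and A.~McLennan.
The maximal number of regular totally mixed Nash equilibria.
\emph{J. Econom. Theory}, 72:411--425, 1997.

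\bibitem{Bihan2016}
F.~Bihan.
Irrational mixed decomposition and sharp fewnomial bounds for tropical polynomial systems.
\emph{Discrete Comput. Geom.}, 55:907--933, 2016.

\bibitem{Schneider2014}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\bibitem{Cover1965}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\emph{IEEE Trans. Electron. Comput.}, EC-14:326--334, 1965.

\end{thebibliography}

\end{document}
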